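\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dv}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill\ensuremath{\Box}}

\begin{document}

\title{A Short Proof of the Capacity Region of the Discrete Memoryless Cooperative Multiple Access Channel with Noncausal and Strictly Causal States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders send a common message over a discrete memoryless multiaccess channel governed by i.i.d.\ states. The first encoder also has an individual message and knows the whole state sequence in advance. The second sees only past states, and the decoder sees none. For finite state and input alphabets, Zaidi, Piantanida and Shamai determined the capacity region, and achieved it with multi-block schemes based on noisy network coding or on Wyner-Ziv binning. We give a short, self-contained proof of their theorem. Only one block is analyzed, by one application of Jensen's inequality. In this block the decoder is handed a description of the state for free. The description is then delivered by an arbitrary good code for the same channel, and the combined code has rates strictly closer to the target than the code used for the delivery. Since the capacity region is closed, it must contain the target. Both converse bounds come from a single telescoping sum.
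\end{abstract}

\section{Introduction}\label{secI}

What an encoder can do with the state of a channel depends on when it learns that state. For a single user and independent and identically distributed (i.i.d.) states, Shannon \cite{Sh58} found the capacity when the states are known causally, and Gel'fand and Pinsker \cite{GP80} when they are known noncausally. Knowing only the past states, that is, knowing them strictly causally, gains a single user nothing.

With several users, past states can be useful. Lapidoth and Steinberg \cite{LS10} showed this for the multiple access channel (MAC), by letting the encoders jointly describe the state of one block during the next. Their description uses Wyner-Ziv binning \cite{WZ76}. Li, Simeone and Yener \cite{LSY10} obtained further inner bounds by adapting noisy network coding \cite{LKGC11}. Block-Markov schemes remain the usual tool for such models; see, for example, \cite{ZS14,LN26}.

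\subsection{Studied Model}

This paper concerns a MAC in which both encoders hold a common message, and Encoder~1 holds an individual message as well. Encoder~1 knows the states noncausally. Somekh-Baruch, Shamai and Verd\'u \cite{SBSV08} found the capacity region when Encoder~2 knows nothing about the states. Zaidi, Piantanida and Shamai \cite[Theorem~1]{ZPS12} found it when Encoder~2 knows them strictly causally, and showed that it can then be larger. That theorem is the one we prove.

The achievability proofs known to us are those of \cite{ZPS12}, also presented in \cite{ZPS12b}. The first repeats the messages over many blocks with independent codebooks and decodes all blocks at once. Its error analysis sums over all sequences of compression indices, sorted by the number of correct entries. The second uses Wyner-Ziv binning, a backward decoder with four steps per block (five in a variant), and Fourier-Motzkin elimination.

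\subsection{Main Contributions}

Our achievability proof constructs one block, with one decoding rule. It does not bin the state description, track indices across blocks, or eliminate auxiliary rates. Let $R$ be a rate pair that satisfies the claimed bounds strictly.
\begin{itemize}
\item[1)] If the decoder is handed a state description of a suitable rate $d$, one block carries the rates $R$ and, in addition, $d$ common bits per channel use (Lemma~\ref{lem:block}).
\item[2)] After the block, both encoders know the description. Any good code with rate pair $r$ and positive common rate can therefore deliver it. The additional bits exactly offset the cost, so the overall rate pair is a proper convex combination of $R$ and $r$ (Lemma~\ref{lem:step}).
\end{itemize}
Thus one can keep moving towards $R$ along a segment inside the capacity region, and closedness of that region completes the argument. The converse needs bounds on the auxiliary alphabets, which we also prove. They are at least as tight as those in \cite{ZPS12}. The Gaussian results of \cite{ZPS12} are not treated here.

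Several ingredients are borrowed. Sending the state description as a common message is the idea of \cite{LS10,ZPS12}, and our codebook has the same three layers as that of \cite{ZPS12}. Steinberg \cite{St08} studied single-user Gel'fand-Pinsker coding with a state description at the decoder. The analysis of the block adapts the method of Yassaee, Aref and Gohari \cite{YAG13}, which combines randomized likelihood rules with Jensen's inequality. The converse uses essentially the auxiliary variables of \cite{ZPS12}, with telescoping in the manner of Kramer \cite{Kr11} in place of the Csisz\'ar-K\"orner sum identities.

What we add is the reduction of the theorem to one block through step 2) and closedness. Its closest relative known to us is the cancellation lemma of Devetak, Harrow and Winter \cite[Lemma~4.6]{DHW08}, in which repetition amortizes a resource that a protocol both consumes and produces. Recursive descriptions are also familiar from feedback coding \cite{OW98}. Iterating step 2) explicitly would give a backward-decoded scheme without Wyner-Ziv binning, akin to short-message noisy network coding \cite{HK13}. The proof never has to write that scheme down.

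\subsection{Outline and Notation}

Section~\ref{secII} defines the model. Section~\ref{secIII} states the theorem and gives the achievability argument, and Section~\ref{secIV} concludes. The Appendix contains the alphabet bounds, the error analysis of the block and the converse.

We write $[1:M]=\{1,\ldots,M\}$, $Y_i^n=(Y_i,\ldots,Y_n)$ and $Y^n=Y_1^n$. Boldface letters are sequences of length $n$, and logarithms are binary.

\section{System Model and Definitions}\label{secII}

The channel $W_{Y|X_1,X_2,S}$ is memoryless, and the states are i.i.d.\ with law $Q_S$. The messages $W_c$ and $W_1$ are uniform on $[1:M_c]$ and $[1:M_1]$. They are independent of each other and of the states.

\begin{definition}
A code of length $n$ specifies the inputs
\begin{equation}
X_1^n=\phi_1(W_c,W_1,S^n),\qquad X_{2,i}=\phi_{2,i}(W_c,S^{i-1}),\quad i\in[1:n],
\end{equation}
and a decoder $\psi$. Its error probability is $\Pr\{\psi(Y^n)\neq(W_c,W_1)\}$, and its rate pair is $\frac1n(\log M_c,\log M_1)$. A nonnegative pair $(R_c,R_1)$ is achievable if there are codes with $M_c=\lceil2^{nR_c}\rceil$, $M_1=\lceil2^{nR_1}\rceil$ and arbitrarily small error probability. The capacity region $\mc R$ is the closure of the set of such pairs.
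\end{definition}

We use two routine observations. First, the three terminals may share randomness that is independent of the messages and the channel, because some value of it performs at least as well as the average. Second, call a sequence of codes \emph{good} if its lengths tend to infinity and its error probabilities tend to zero. Then $\mc R$ is the set of limiting rate pairs of good sequences. Indeed, $k$ successive uses of a code with error probability at most $k^{-2}$ form a code of length at least $k$ and error probability at most $1/k$. Moreover, either rate can be lowered, with the same expected error probability, by keeping a random subset of the messages.

\section{Discrete Memoryless Case}\label{secIII}

The alphabets $\mc S$, $\mc X_1$, $\mc X_2$ and $\mc Y$ are taken to be finite. Remark~\ref{rem:countable} covers a countably infinite $\mc Y$.

\subsection{Capacity Region}

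Denote by $\mc P$ the family of tuples $(S,U,V,X_1,X_2,Y)$, with $U$ and $V$ on finite alphabets, whose law has the form
\begin{equation}
Q_S\,P_{X_2}\,P_{V|S,X_2}\,P_{U,X_1|S,V,X_2}\,W_{Y|X_1,X_2,S}.
\end{equation}
Equivalently, $S$ has law $Q_S$ and is independent of $X_2$, and the law of $Y$ given all other variables is $W_{Y|X_1,X_2,S}$. Abbreviate $T=(V,X_2)$ and $K=(U,V,X_2)$, and put
\begin{equation}
I_1=I(U;Y|T)-I(U;S|T),\qquad I_\Sigma=I(K;Y)-I(K;S).
\end{equation}
The region $\mc C$ consists of the nonnegative pairs $(R_c,R_1)$ that satisfy
\begin{equation}\label{eq:region}
R_1\leq I_1,\qquad R_c+R_1\leq I_\Sigma
\end{equation}
for some member of $\mc P$.

\begin{proposition}\label{prop}
The region $\mc C$ is closed. It is unchanged by the restrictions $|\mc V|\leq|\mc S||\mc X_1|+1$ and $|\mc U|\leq|\mc S||\mc X_1|$.
\end{proposition}

\textbf{Proof:} See Appendix~\ref{appA}.

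\begin{theorem}[Zaidi, Piantanida and Shamai \cite{ZPS12}]\label{thm}
For the discrete memoryless model above, $\mc R=\mc C$.
\end{theorem}

\textbf{Proof:} Achievability is shown next. Appendix~\ref{appB} supplies its one error estimate, and the converse.

\medskip
\textbf{Proof of Achievability:}

Fix a member of $\mc P$. The letter $p$ denotes the $n$-fold product of its law, and also the marginals and conditionals of that product.

An \emph{assisted code} is a code with shared randomness whose decoder is given, besides $Y^n$, an index $j\in[1:J]$. The index must be a function of $W_c$, $S^n$ and the shared randomness, and its marginal law must be uniform. With $J=1$ this is an ordinary code. We build an assisted code with one more integer parameter, $L$. Each random choice below uses a fresh part of the shared randomness. If a rule is undefined, because all its weights vanish or it conditions on a null event, the choice is uniform.

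\textbf{Codebook Generation:} For all $m\in[1:M_c]$, $j\in[1:J]$, $w\in[1:M_1]$ and $\ell\in[1:L]$, draw
\begin{equation}
\dv x_2(m)\sim p(\dv x_2),\qquad
\dv t(m,j)\sim p\big(\dv t\,|\,\dv x_2(m)\big),\qquad
\dv k(m,j,w,\ell)\sim p\big(\dv k\,|\,\dv t(m,j)\big).
\end{equation}
By the definitions of $T$ and $K$, each codeword contains the one on which it is conditioned.

\textbf{Encoding:} Let $(W_c,W_1)=(m,w)$ and $S^n=\dv s$. Encoder~2 sends $\dv x_2(m)$. The index $j$ is drawn with probability proportional to $p(\dv s|\dv t(m,j))$. It does not involve $w$, and it is uniform by the symmetry of the random codebook. Encoder~1 computes $j$, draws $\ell$ with probability proportional to $p(\dv s|\dv k(m,j,w,\ell))$, and sends $\dv x_1\sim p(\dv x_1|\dv s,\dv k(m,j,w,\ell))$.

\textbf{Decoding:} Given $j$ and $Y^n=\dv y$, the decoder draws $(\hat m,\hat w,\hat\ell)$ with probability proportional to $p(\dv y|\dv k(\hat m,j,\hat w,\hat\ell))$, and outputs $(\hat m,\hat w)$.

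\begin{lemma}\label{lem:block}
Let $R_c,R_1\geq0$. Along a sequence of lengths $n\to\infty$, let $M_c=\lceil2^{nR_c}\rceil$, $M_1=\lceil2^{nR_1}\rceil$, and let positive integers $J$ be given. Suppose that
\begin{itemize}
\item[(a)] $R_c+R_1<I_\Sigma+I(T;S)$;
\item[(b)] $R_1<I_1$, or $R_1=0$;
\item[(c)] $\liminf\frac1n\log J>I(T;S)$, or $V$ is constant.
\end{itemize}
Then, for suitable $L$, the error probability of the assisted code tends to zero.
\end{lemma}

The proof is in Appendix~\ref{appB}. The next lemma removes the assistance.

\begin{lemma}\label{lem:step}
Let $R=(R_c,R_1)$ be nonnegative and satisfy both inequalities in \eqref{eq:region} strictly. If $r=(r_c,r_1)\in\mc R$ and $r_c>0$, then
\begin{equation}
\frac{R+\lambda r}{1+\lambda}\in\mc R\qquad\text{for some }\lambda\in(0,\infty).
\end{equation}
\end{lemma}

\textit{Proof:} Choose $d>I(T;S)$ with $R_c+d+R_1<I_\Sigma+I(T;S)$, and set $\lambda=d/r_c$. Take a good sequence of codes with rate pairs tending to $r$. Write $n'$ for their lengths and $M_c',M_1'$ for their numbers of messages. Put $n=\lceil n'/\lambda\rceil$ and $J=M_c'$, so that $\frac1n\log J\to d$. Lemma~\ref{lem:block} gives assisted codes of length $n$ for the rates $(R_c+d,R_1)$, with vanishing error probability.

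Use the assisted code first. When it ends, Encoder~2 has seen $S^n$, so both encoders know $j$. They then use the code of length $n'$, with $j$ as its common message and with a new individual message. The receiver decodes this second code, and passes its estimate of $j$ to the decoder of the first.

The message pair of the second code is uniform and independent of the last $n'$ states, so that code retains its error probability. By the union bound, the overall error probability is at most the sum of those of the two codes, and tends to zero. The combined code has $M_c$ common messages and $M_1M_1'$ individual messages. Its rate pair tends to
\begin{equation}
\frac{(R_c+d,\;R_1+\lambda r_1)}{1+\lambda}=\frac{R+\lambda r}{1+\lambda},
\end{equation}
which proves the lemma. \eop

\medskip
Now let $R\neq(0,0)$ be a nonnegative pair satisfying \eqref{eq:region}, so that $I_\Sigma>0$. We show that $R\in\mc R$.

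\noindent\underline{\textit{Step 1:}} Replacing $U$ by $(U,V)$ and $V$ by a constant gives a member of $\mc P$ with the same $I_\Sigma$. Apply Lemma~\ref{lem:block} to this member, with $J=1$ and individual rate zero. It yields ordinary codes at every common rate below $I_\Sigma$. Hence $\mc R$ contains the segment from $(0,0)$ to $(I_\Sigma,0)$. This settles the case $R_1=0$.

\noindent\underline{\textit{Step 2:}} Let $R_1>0$, and return to the original member of $\mc P$. Since $\mc R$ is closed, we may scale $R$ down slightly and assume that both inequalities in \eqref{eq:region} are strict. The segment from $(I_\Sigma,0)$ to $R$ meets $\mc R$ in a nonempty compact set. Let $r$ be the point of this set nearest to $R$. If $r\neq R$, then $r_c>0$, because $I_\Sigma>0$ and $R_c\geq0$. Lemma~\ref{lem:step} then gives a point of the same set that is nearer to $R$, a contradiction. Therefore $R=r\in\mc R$. \eop

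\section{Conclusions}\label{secIV}

For this discrete memoryless MAC, achievability reduces to a single block in which the decoder is given a description of the state. The strictly causal knowledge of Encoder~2 enters at one point only: once the block has ended, the description is a common message. The code that delivers it need not be specified, since any point of the capacity region with positive common rate allows progress towards the target.

\appendix

For a member of $\mc P$, write $\Delta(A)=H(Y|A)-H(S|A)$. Expanding the mutual informations gives
\begin{equation}\label{eq:delta}
I_1=\Delta(T)-\Delta(K),\qquad I_\Sigma=H(Y)-H(S)-\Delta(K).
\end{equation}

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\subsection{Proof of Proposition~\ref{prop}}\label{appA}

We use the standard support reduction (cf.\ \cite{CK81}) in the following form. If the nonnegative solutions of $h$ linear equations form a nonempty bounded set, then any linear function attains its minimum over that set at a vertex, and a vertex has at most $h$ nonzero coordinates. Put $q=|\mc S||\mc X_1|$, and consider only values of positive probability.

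For each $x_2$, vary the weights $P_{V|X_2}(\cdot|x_2)$, keeping $P_{X_2}$ and $P_{S,U,X_1,Y|T}$ fixed. The contributions of $x_2$ to $\Delta(T)$ and to $\Delta(K)$ are linear in these weights. Minimize the second while preserving the first and the law $P_{S,X_1|X_2}(\cdot,\cdot|x_2)$. These are $q+1$ equations, and they force the weights to sum to one. So $q+1$ values of $V$ suffice for each $x_2$.

Next, for each value $t$ of $T$, vary the weights $P_{U|T}(\cdot|t)$, keeping $P_T$ and $P_{S,X_1,Y|K}$ fixed. Minimize $\Delta(K)$ subject to the $q$ equations that preserve $P_{S,X_1|T}(\cdot,\cdot|t)$. This leaves $\Delta(T)$ unchanged, and $q$ values of $U$ suffice for each $t$.

Both operations preserve the law of $(S,X_1,X_2,Y)$ and membership in $\mc P$. By \eqref{eq:delta}, neither decreases $I_1$ or $I_\Sigma$. Relabeling $V$ separately for each $x_2$, and $U$ separately for each $t$, gives the stated alphabet sizes. On these fixed alphabets the laws in $\mc P$ form a compact set, on which $I_1$ and $I_\Sigma$ are continuous. Hence $\mc C$ is closed. \eop

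\renewcommand{\theequation}{B-\arabic{equation}}
\setcounter{equation}{0}
\subsection{Proof of Theorem~\ref{thm}}\label{appB}

\subsubsection{Direct Part}

It remains to prove Lemma~\ref{lem:block}. We follow the method of \cite{YAG13}. By symmetry, the probability of correct decoding is
\begin{equation}
P_{\rm cor}=JL\,\Pr\{j=\ell=1,\ \hat m=\hat w=1\mid W_c=W_1=1\}.
\end{equation}
Write $\dv X_2=\dv x_2(1)$, $\dv T=\dv t(1,1)$ and $\dv K=\dv k(1,1,1,1)$. For $(\dv s,\dv y)$ with $p(\dv s,\dv y|\dv K)>0$, define the positive quantities
\begin{align}
F_1&=\frac1J\sum_{j}\frac{p(\dv s|\dv t(1,j))}{p(\dv s)},\qquad
F_2=\frac1L\sum_{\ell}\frac{p(\dv s|\dv k(1,1,1,\ell))}{p(\dv s|\dv T)},\nonumber\\
F_3&=1+\sum_{(m,w)\neq(1,1)}\ \sum_{\ell}\frac{p(\dv y|\dv k(m,1,w,\ell))}{p(\dv y|\dv K)}.
\end{align}
The decoder gives the correct message pair a total weight of at least $p(\dv y|\dv K)$, so it selects that pair with probability at least $1/F_3$. Given the codebook, multiply the successive conditional probabilities of the state $\dv s$, of $j=1$, of $\ell=1$, of the output $\dv y$ and of a correct decision. Summing over the above pairs $(\dv s,\dv y)$ and averaging over the codebook gives
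\begin{align}
P_{\rm cor}&\geq JL\;\E\sum_{\dv s,\dv y}p(\dv s)\cdot\frac{p(\dv s|\dv T)}{J\,p(\dv s)F_1}\cdot\frac{p(\dv s|\dv K)}{L\,p(\dv s|\dv T)F_2}\cdot p(\dv y|\dv s,\dv K)\cdot\frac1{F_3}\nonumber\\
&=\E\sum_{\dv s,\dv y}\frac{p(\dv s,\dv y|\dv K)}{F_1F_2F_3}.\label{eq:pcor}
\end{align}

Fix $(\dv s,\dv y)$ and condition on $\dv K$, which determines $\dv T$ and $\dv X_2$. The other codewords that appear are of three kinds.
\begin{itemize}
\item For $j\neq1$, the codeword $\dv t(1,j)$ has law $p(\dv t|\dv X_2)$. The likelihood it assigns to $\dv s$ has mean $p(\dv s|\dv X_2)$. This equals $p(\dv s)$, since $S$ and $X_2$ are independent.
\item For $(w,\ell)\neq(1,1)$, the codeword $\dv k(1,1,w,\ell)$ has law $p(\dv k|\dv T)$. The likelihoods it assigns to $\dv s$ and $\dv y$ have means $p(\dv s|\dv T)$ and $p(\dv y|\dv T)$.
\item For $m\neq1$, the codeword $\dv k(m,1,w,\ell)$ has law $p(\dv k)$. The likelihood it assigns to $\dv y$ has mean $p(\dv y)$.
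\end{itemize}
Consequently $\E[F_i|\dv K]\leq G_i$ for $i=1,2,3$, where
\begin{align}
G_1&=1+\frac1J\Big(\frac{p(\dv s|\dv T)}{p(\dv s)}-1\Big),\qquad
G_2=1+\frac1L\,\frac{p(\dv s|\dv K)}{p(\dv s|\dv T)},\nonumber\\
G_3&=1+(M_1-1)L\,\frac{p(\dv y|\dv T)}{p(\dv y|\dv K)}+M_cM_1L\,\frac{p(\dv y)}{p(\dv y|\dv K)}.
\end{align}
For positive arguments, the function $1/(z_1z_2z_3)=\exp(-\sum_i\ln z_i)$ is convex and decreasing in each $z_i$. Jensen's inequality, applied in \eqref{eq:pcor} conditionally on $\dv K$, therefore gives
\begin{equation}\label{eq:jensen}
P_{\rm cor}\geq\E\,\frac1{G_1G_2G_3},
\end{equation}
where the $G_i$ are now evaluated at $(\dv K,\dv S,\dv Y)$ drawn from the i.i.d.\ law $p$.

By the weak law of large numbers, $\frac1n$ times the logarithms of
\begin{equation}
\frac{p(\dv S|\dv T)}{p(\dv S)},\qquad
\frac{p(\dv S|\dv K)}{p(\dv S|\dv T)},\qquad
\frac{p(\dv Y|\dv K)}{p(\dv Y|\dv T)},\qquad
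\frac{p(\dv Y|\dv K)}{p(\dv Y)}
\end{equation}
converge in probability to $I(T;S)$, $I(U;S|T)$, $I(U;Y|T)$ and $I(K;Y)$, respectively. Take $L=\lceil2^{n(I(U;S|T)+\eta)}\rceil$ with $\eta>0$ small. Then each $G_i$ tends to one in probability:
\begin{itemize}
\item For $G_1$ this follows from (c). If $V$ is constant, then $p(\dv S|\dv T)=p(\dv S)$ and $G_1=1$ for every $J$.
\item For $G_2$ it follows from $\eta>0$.
\item The middle term of $G_3$ is zero if $R_1=0$. Otherwise (b) reads $R_1+I(U;S|T)<I(U;Y|T)$, so the term vanishes for small $\eta$. The last term vanishes for small $\eta$ because (a) reads $R_c+R_1+I(U;S|T)<I(K;Y)$.
\end{itemize}
The integrand in \eqref{eq:jensen} is thus nonnegative and tends to one in probability. Hence $P_{\rm cor}\to1$. \eop

\subsubsection{Converse Part}

Take any code of length $n$, and let $\tau$ be uniform on $[1:n]$ and independent of everything else. Set
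\begin{equation}
(S,X_1,X_2,Y)=(S_\tau,X_{1,\tau},X_{2,\tau},Y_\tau),\qquad U=W_1,\qquad V=(W_c,S^{\tau-1},Y_{\tau+1}^n,\tau).
\end{equation}
The state $S$ has law $Q_S$ and is independent of $(W_c,S^{\tau-1},\tau)$, which determines $X_2$. Given the messages and all the states, the outputs are independent, with $Y_i$ distributed as $W_{Y|X_1,X_2,S}(\cdot|X_{1,i},X_{2,i},S_i)$. So this tuple belongs to $\mc P$.

For $A=W_c$ and for $A=(W_c,W_1)$, the following sum telescopes:
\begin{align}
n\,\Delta(A,S^{\tau-1},Y_{\tau+1}^n,\tau)
&=\sum_{i=1}^n\Big[H(A,S^{i-1},Y_i^n)-H(A,S^i,Y_{i+1}^n)\Big]\nonumber\\
&=H(A,Y^n)-H(A,S^n)\;=\;H(Y^n|A)-nH(S).
\end{align}
Since $X_2$ is a function of $V$, the left side is $n\Delta(T)$ for the first choice of $A$ and $n\Delta(K)$ for the second. Substituting in \eqref{eq:delta}, and using $H(Y^n)\leq nH(Y|\tau)\leq nH(Y)$, we obtain
\begin{equation}
nI_1=I(W_1;Y^n|W_c),\qquad nI_\Sigma=nH(Y)-H(Y^n|W_c,W_1)\geq I(W_c,W_1;Y^n).
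\end{equation}
Hence every code satisfies
\begin{equation}\label{eq:pair}
\tfrac1n\big(I(W_c;Y^n),\;I(W_1;Y^n|W_c)\big)\in\mc C.
\end{equation}
If the error probability is $\epsilon$, Fano's inequality gives $H(W_c,W_1|Y^n)\leq1+\epsilon\log(M_cM_1)$. Each coordinate in \eqref{eq:pair} is therefore within $\frac1n(1+\epsilon\log(M_cM_1))$ of the corresponding rate. Along a good sequence with rate pairs tending to $R\in\mc R$, the pair \eqref{eq:pair} also tends to $R$. Since $\mc C$ is closed, $R\in\mc C$. This proves Theorem~\ref{thm}. \eop

\begin{remark}\label{rem:countable}
The theorem also holds for countably infinite $\mc Y$. The direct part is unchanged, since all the mutual informations are finite. For the converse, let $\mc C_0\subseteq\mc C$ be the region with the alphabet sizes of Proposition~\ref{prop}. It is closed, because $H(T|Y)$ and $H(K|Y)$ remain continuous by dominated convergence. For each code, merge all but finitely many output letters, so that the error probability rises by at most $1/n$. The pair \eqref{eq:pair} for the merged channel lies in $\mc C_0$, because undoing the merge cannot decrease $I_1$ or $I_\Sigma$. Thus $\mc R\subseteq\mc C_0\subseteq\mc C\subseteq\mc R$. \eop
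\end{remark}

\end{document}
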